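# Equation of Motion for Deep Neural Networks by One Differentiation: Counter Term and Discretization Error without Taylor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyagawa (2022) showed that one power-series counter term makes gradient flow agree with gradient descent to all orders in the learning rate, and gave a recursion for its coefficients. The proofs of this recursion known to us expand the trajectory of the unknown equation in time, expand again in the learning rate, and match coefficients. We give a proof that uses only first-order calculus. The recursion says that an explicit finite sum joins the gradient descent map to the identity map. Differentiating this sum once along a trajectory yields a formula for the one-step error of an arbitrary counter term. Existence, uniqueness, and the leading discretization error then follow by substitution. The unknown counter term is never differentiated, and the proof uses about half as many derivatives of the loss as a direct Taylor argument.

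## 1 Introduction

Deep neural networks (DNNs) are trained in discrete steps, but differential equations are often easier to study than iterations. It is therefore natural to replace gradient descent (GD), $\theta_{k+1}=\theta_k-\eta g(\theta_k)$, with gradient flow (GF), $\dot\theta=-g(\theta)$. The price is a *discretization error*. Miyagawa [1] removes this error by adding a *counter term* $\xi$ to GF and calls the result the Equation of Motion (EoM) for DNNs. The main theorem of that paper [1, Theorem 3.3] determines $\xi$ to all orders in $\eta$. How little is needed to prove it? This is the question we take up.

The usual proof starts from the unknown $\xi$. It computes the higher time derivatives of the corresponding trajectory, inserts them into a Taylor expansion, multiplies out the resulting series in $\eta$, and solves for the coefficients one at a time. The series may diverge, so a complete proof also truncates them and bounds the remainder.

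We start from the recursion. It states that a certain polynomial family of maps $U_s$, built from $g$ alone, equals the GD update at $s=0$ and the identity at $s=1$. The error made in one step by *any* curve $x(s)$ is therefore $U_1(x(1))-U_0(x(0))$, and the fundamental theorem of calculus evaluates it.

This paper makes three contributions.

1. By one differentiation, we obtain a formula for the one-step error of an arbitrary continuous counter term (Theorem 3.1).
2. We read off the main theorem of [1], including uniqueness, at every order (Theorem 3.2).
3. We read off the leading discretization error [1, Corollary 4.1] from the same formula (Corollary 4.1).

The recursion and its validity are known results, and our contribution is the proof. It is given in full in Appendix A and relies on no result from the references.

## 2 Related Work

The counter term is the modified vector field of the Euler method in backward error analysis. As [1] points out, its recursion appears in the book of Hairer, Lubich, and Wanner [2, Lemma IX.7.3], where it is derived by Taylor expansion and comparison of coefficients. Lemmas A.1–A.3 of [1] carry out that calculation with formal series. Recent treatments follow the same route [3, Appendix F], [4, Proposition 3.3]. The shortest rigorous version we know is due to Gelfreich and Vieiro [5, proof of Theorem 1], who obtain the existence half from a finite Lie–Taylor expansion of the flow. Reich [6] defines each coefficient as the leading error of the preceding truncated flow. This gives existence quickly, but a further calculation is needed to reach the explicit formula.

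Our argument combines classical ideas. The family $U_s$ is a truncated Lie series. Differentiating a finite sum so that it telescopes is the device behind a textbook proof of Taylor's theorem. Theorem 3.1 is an analogue of the Alekseev–Gröbner formula [7, Section I.14], with a polynomial in place of the exact flow. Paths from the identity to a near-identity map underlie Neishtadt's averaging argument [8], and Debussche and Faou [9] use truncated solutions of a modified Kolmogorov equation in the stochastic setting. We are not aware of an earlier proof of the recursion that combines these ideas as we do. Appendix B compares the proofs step by step.

## 3 Equation of Motion for Deep Neural Networks

We first recall the equation that the counter term must satisfy (Section 3.1). We then compute the error of an arbitrary counter term (Section 3.2) and deduce the solution (Section 3.3).

### 3.1 Our Approach and Definitions

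Let $g:\mathbb R^d\to\mathbb R^d$ be smooth. In [1], $g(\theta)=\nabla f(\theta)+\lambda\theta$ for a loss $f$ and a weight decay $\lambda$, but we do not use this form. EoM is
$$
\dot\theta(t)=-g(\theta(t))-\eta\,\xi(\theta(t)). \tag{1}
$$
By a *counter term* we mean a continuous vector field $\xi$, possibly depending on $\eta$, that is bounded on compact sets uniformly for small $\eta$.

We parametrize one step of a solution by $x(s):=\theta(\eta(k+s))$, $0\le s\le1$, so that
$$
x'=-\eta g(x)-\eta^2\xi(x).
$$
The starting point $x(0)$ is arbitrary. All $O(\cdot)$ symbols refer to $\eta\to0$ and are uniform in $s$ and on compact subsets of $\mathbb R^d$. Since $x'=O(\eta)$, a solution exists over the whole step for small $\eta$, and $x(s)=x(0)+O(\eta)$. If (1) has several solutions, our statements hold for each of them.

The functional integral equation of [1] requires that
$$
\Lambda:=\eta^2\left(\int_0^1\ddot\theta(\eta(k+s))\,(1-s)\,ds-\xi(\theta(k\eta))\right)=O(\eta^N), \tag{2}
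$$
with $N$ as large as we please. Integration by parts gives $\int_0^1x''(s)(1-s)\,ds=x(1)-x(0)-x'(0)$, and hence
$$
\Lambda=x(1)-\big(x(0)-\eta g(x(0))\big). \tag{3}
$$
Thus $\Lambda$ is one step of EoM minus one step of GD. When $\xi$ is not continuously differentiable, we take (3) as the definition of $\Lambda$.

Finally, put $\Xi_0:=g$, $\Xi_{\alpha+1}:=\tilde\xi_\alpha$, and $\mathcal D_j:=\Xi_j\cdot\nabla$, where
$$
\tilde\xi_\alpha:=\sum_{i=2}^{\alpha+2}\ \sum_{j_1+\dots+j_i=\alpha-i+2}\frac{(-1)^i}{i!}\,\mathcal D_{j_1}\cdots\mathcal D_{j_{i-1}}\Xi_{j_i}\qquad(\alpha=0,1,2,\dots). \tag{4}
$$
The indices $j_r$ are nonnegative integers. They are at most $\alpha$, so (4) is a well-defined recursion. We write $\tilde\xi_{\le\gamma}:=\sum_{\alpha=0}^{\gamma}\eta^\alpha\tilde\xi_\alpha$, with $\tilde\xi_{\le-1}:=0$.

### 3.2 How to Determine Counter Term

Our first theorem says that $\Lambda$ measures how far $\xi$ is from $\tilde\xi_{\le\gamma}$ along the step.

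**Theorem 3.1 (One-step error of an arbitrary counter term).** *For every integer $\gamma\ge0$ and every counter term $\xi$,*
$$
\Lambda=\eta^2\int_0^1\big(I+O(\eta)\big)\,\big(\tilde\xi_{\le\gamma}-\xi\big)(x(s))\,ds+O(\eta^{\gamma+3}). \tag{5}
$$

The proof differentiates one finite sum and is given in Appendix A.1.

The case $\gamma=0$ already shows the whole argument. Here $\tilde\xi_0=\frac12(g\cdot\nabla)g$, and the sum is
$$
U_s=\mathrm{id}+\eta(s-1)\,g+\eta^2s(s-1)\,\tilde\xi_0 .
$$
We have $U_0=\mathrm{id}-\eta g$ and $U_1=\mathrm{id}$, so $\Lambda=\int_0^1\frac{d}{ds}U_s(x(s))\,ds$ by (3). By the chain rule, the integrand is $\eta^2(\tilde\xi_0-\xi)(x(s))+O(\eta^3)$.

### 3.3 Solution to Equation (2)

We can now identify all power-series solutions.

**Theorem 3.2 (Solution of Equation (2); Theorem 3.3 of [1]).** *Let $\xi_0,\xi_1,\dots$ be continuous vector fields that do not depend on $\eta$. Let $\gamma\ge0$, and let $\xi$ be a counter term with*
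$$
\xi=\xi_0+\eta\xi_1+\dots+\eta^\gamma\xi_\gamma+O(\eta^{\gamma+1}).
$$
*Then*
$$
\Lambda=O(\eta^{\gamma+3})\quad\Longleftrightarrow\quad\xi_\alpha=\tilde\xi_\alpha\ \text{ for all }\alpha\le\gamma .
$$
*In particular, exactly one power series $\sum_\alpha\eta^\alpha\xi_\alpha$ solves (2) to all orders, and its coefficients are given by (4).*

The proof is a substitution into (5) and is given in Appendix A.2.

**Discussions.** The series need not converge [1, Appendix G], so solving (2) to all orders means that the truncation at $\eta^\gamma$ gives $\Lambda=O(\eta^{\gamma+3})$ for every $\gamma$. Theorem 3.2 covers these truncations. It also covers every counter term that has the series as its asymptotic expansion, and for such a counter term it gives $\Lambda=O(\eta^N)$ for all $N$. For a given $\gamma$, both theorems and the corollary below need only $g\in C^{\gamma+2}$ (Appendix B).

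## 4 Discretization Error

Equation (5) also tells us what is lost when the series is cut off. Let $e_k:=\theta(k\eta)-\theta_k$, with $\theta(0)$ in a fixed compact set.

**Corollary 4.1 (Leading order of discretization error; Corollary 4.1 of [1]).** *Let $\gamma\ge0$ and $\xi=\tilde\xi_{\le\gamma-1}$. Then*
$$
\Lambda=\eta^{\gamma+2}\,\tilde\xi_\gamma(\theta(k\eta))+O(\eta^{\gamma+3}). \tag{6}
$$
*If $e_0=O(\eta^{\gamma+2})$, then for each fixed $k$,*
$$
e_{k+1}=e_k+\eta^{\gamma+2}\,\tilde\xi_\gamma(\theta(k\eta))+O(\eta^{\gamma+3}). \tag{7}
$$

The proof is another substitution into (5) and is given in Appendix A.3.

**Discussions.** The condition on $e_0$ and the restriction to fixed $k$ are also used in [1], through the hypothesis and the inductive proof of its Theorem 3.2. The restriction cannot be dropped. Take $d=1$, $g(\theta)=\theta$, $\gamma=0$, and $\theta(0)=\theta_0=1$. At $k=1/\eta$,
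$$
e_k=e^{-1}-(1-\eta)^{1/\eta}=\frac{\eta}{2e}+O(\eta^2).
$$
Hence $e_{k+1}-e_k-\Lambda=-\eta e_k$ is of order $\eta^2$, as large as $\Lambda$ itself.

## 5 Conclusion and Limitations

The recursion (4) is the condition that an explicit polynomial path joins GD to the identity. One differentiation along this path proves that the recursion gives a solution, that it gives the only solution, and that its next term is the leading error.

The simplification lies in the steps and tools that the proof needs. The Lie series remains, because (4) consists of its coefficients. A reader who takes the Lie–Taylor expansion with remainder as known and wants only existence can get it in two displays [5], and our proof is not shorter on the page than that. Like [1], we treat only full-batch GD. We do not track how the constants depend on $\gamma$, so we do not recover the exponentially small errors available for analytic $g$ [2, 5, 6, 8].

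## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

A *word* is a possibly empty tuple $w=(j_1,\dots,j_i)$ of nonnegative integers. Its length is $\ell(w):=i$, and its weight is $|w|:=i+j_1+\dots+j_i$. Put $\Xi_w:=\mathcal D_{j_1}\cdots\mathcal D_{j_i}\mathrm{id}$. This agrees with our earlier notation because $\mathcal D_j\,\mathrm{id}=\Xi_j$. Consider the finite sum
$$
U_s:=\sum_{|w|\le\gamma+2}\eta^{|w|}\,\frac{(s-1)^{\ell(w)}}{\ell(w)!}\,\Xi_w .
$$
The empty word contributes $\mathrm{id}$, and every other term has a factor $\eta(s-1)$. So $U_1=\mathrm{id}$, and the Jacobian matrix of $U_s$ is $J_s=I+O(\eta)$.

At $s=0$, the terms of weight $\alpha+2$ cancel: the one-letter word $(\alpha+1)$ gives $-\eta^{\alpha+2}\tilde\xi_\alpha$, and the longer words give $\eta^{\alpha+2}$ times the right-hand side of (4). Only weights $0$ and $1$ remain, so $U_0=\mathrm{id}-\eta g$.

Let $V:=\eta g+\eta^2\tilde\xi_{\le\gamma}=\sum_{j=0}^{\gamma+1}\eta^{j+1}\Xi_j$, and write $jw$ for the word $w$ with the letter $j$ placed in front. Then
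$$
J_sV=(V\cdot\nabla)U_s=\sum_{j=0}^{\gamma+1}\ \sum_{|w|\le\gamma+2}\eta^{|jw|}\,\frac{(s-1)^{\ell(w)}}{\ell(w)!}\,\Xi_{jw}=\partial_sU_s+O(\eta^{\gamma+3}).
$$
Indeed, every nonempty word has the form $jw$ in exactly one way, so the terms with $|jw|\le\gamma+2$ add up to $\partial_sU_s$. Each of the finitely many other terms has a factor $\eta^{\gamma+3}$.

By (3) and the chain rule,
$$
\Lambda=U_1(x(1))-U_0(x(0))=\int_0^1\big(\partial_sU_s+J_s\,x'\big)\,ds=\int_0^1J_s\,(V+x')\,ds+O(\eta^{\gamma+3}),
$$
where all fields are evaluated at $x(s)$. Since $V+x'=\eta^2(\tilde\xi_{\le\gamma}-\xi)$, this is (5). ∎

### A.2 Proof of Theorem 3.2

If $\xi_\alpha=\tilde\xi_\alpha$ for all $\alpha\le\gamma$, the integrand in (5) is $O(\eta^{\gamma+1})$, so $\Lambda=O(\eta^{\gamma+3})$.

Otherwise, let $\beta\le\gamma$ be the first index with $\xi_\beta\ne\tilde\xi_\beta$, and choose $x(0)$ to be a point where they differ. Then $\tilde\xi_{\le\gamma}-\xi=\eta^\beta(\tilde\xi_\beta-\xi_\beta)+O(\eta^{\beta+1})$. Since $x(s)\to x(0)$ uniformly in $s$, (5) gives
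$$
\eta^{-\beta-2}\Lambda\longrightarrow(\tilde\xi_\beta-\xi_\beta)(x(0))\ne0 .
$$
Hence $\Lambda$ is not $O(\eta^{\gamma+3})$. ∎

### A.3 Proof of Corollary 4.1

Here $\tilde\xi_{\le\gamma}-\xi=\eta^\gamma\tilde\xi_\gamma$, and $\tilde\xi_\gamma(x(s))=\tilde\xi_\gamma(x(0))+O(\eta)$. So (5) gives (6).

Combining (3) with the GD update, we get
$$
e_{k+1}=e_k+\Lambda-\eta\big(g(\theta(k\eta))-g(\theta_k)\big).
$$
For a fixed number of steps and small $\eta$, both trajectories stay in a fixed ball, on which $g$ is Lipschitz. The last term is therefore $O(\eta\|e_k\|)$. By (6) and induction on $k$, we have $e_k=O(\eta^{\gamma+2})$. So the last term is $O(\eta^{\gamma+3})$, and (7) follows. ∎

## Appendix B: Supplementary Discussion

**Smoothness (Section 3.3).** For a nonempty word $w$, the field $\Xi_w$ is a polynomial in the derivatives of $g$ of order at most $|w|-1$. This follows by induction on the weight, starting from $\Xi_0=g$. For nonempty $w$, the field $\Xi_{jw}=(\Xi_j\cdot\nabla)\Xi_w$ has order at most $\max(j,|w|)\le|jw|-1$. By (4), the remaining one-letter word is a combination of longer words of the same weight.

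Thus $U_s$ and $\tilde\xi_{\le\gamma}$ contain at most $\gamma+1$ derivatives of $g$. Appendix A differentiates them at most once, so $g\in C^{\gamma+2}$ suffices.

**Comparison with earlier proofs (Section 2).** The table lists what each argument uses to prove Theorem 3.2 at order $\gamma$. The middle column is the argument of [2, 5], with Taylor's theorem applied directly to the truncated equation. Its remainder contains $x^{(\gamma+3)}$. This requires $\gamma+2$ derivatives of a field that already contains $\gamma+1$ derivatives of $g$.

| | Formal series [1] | Finite Taylor expansion | This paper |
|---|---|---|---|
| Expansion of the trajectory in time | infinite series | with remainder | none |
| Time derivatives used to evaluate (3) | all | $\gamma+3$ | $1$ |
| Powers of the operator $(g+\eta\xi)\cdot\nabla$ multiplied out | all | up to order $\gamma+2$ | none |
| Uniqueness | solve order by order | solve order by order | substitute into (5) |
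| Derivatives of the unknown $\xi$ | all | $\gamma+2$ | $0$ |
| Derivatives of $g$ | all | $2\gamma+3$ | $\gamma+2$ |
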